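# Regret guarantees for batch BORE++ via Gram–Schmidt and rejection sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation via density-ratio estimation chooses its queries with a probabilistic classifier. Oliveira, Tiao and Ramos stated regret bounds for an optimistic version, BORE++, and for its batch extension. Their analysis combines self-normalised concentration, information-gain lemmas and Kullback–Leibler estimates. We give a short, self-contained proof of both bounds. One Gram–Schmidt computation supplies all the kernel estimates, the identity behind rejection sampling bounds the regret of a batch, and Hoeffding's lemma controls the randomness. We obtain the stated constants and confidence level for every regularisation factor $\lambda\le 1+2/T$, where $T$ is the number of rounds, and the stated rates for every $\lambda>0$. An example shows that the stated constants fail for large $\lambda$.

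## 1 Introduction

Bayesian optimisation seeks the minimum of an expensive function from a small number of noisy evaluations. Its classical guarantees concern algorithms that fit a Gaussian process (GP) to the objective [1, 2]. BORE [3] instead trains a classifier to predict whether an observation will fall below a threshold.

Oliveira, Tiao and Ramos [4] added an upper confidence bound to this classifier and called the result BORE++. The sequential algorithm maximises the bound, while the batch algorithm samples from a density proportional to it. Their main theorem [4, Theorem 4] bounds the distributional regret of the batch algorithm, and [4, Theorem 3] is its sequential counterpart.

Much of the work behind these theorems lies in imported results, above all a self-normalised concentration inequality for kernel regression [5, 6]. The batch argument also passes through total variation, Pinsker's inequality and the Kullback–Leibler (KL) divergence. As written, it leaves two gaps, described in Section 5.2.

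Here we prove both theorems without these tools. Beyond orthogonal projections and basic martingale facts, the only result we quote is Hoeffding's lemma. Two features of BORE++ make this possible. Its labels are binary, so the squared noise can be bounded pathwise and no Gaussian mixture is needed. Its confidence bound is an envelope of the target density, so the regret of a batch is at most a constant times a rejection probability.

## 2 Background

We use the setting of [4]. Let $f$ be continuous on a compact set $\mathcal X\subset\mathbb R^d$, with minimiser $x^*$. The $i$th evaluation returns $y_i=f(x_i)+\epsilon_i$. The noise $\epsilon_i$ is independent of everything determined before that evaluation and has a strictly increasing distribution function $\Phi_\epsilon$.

### 2.1 Optimisation by classification

Fix a threshold $\tau$. The label $z_i:=\mathbb I[y_i\le\tau]$ has conditional mean $\pi(x_i)$, where $\pi(x):=\Phi_\epsilon(\tau-f(x))$. The extreme values of $\pi$ satisfy $0<\pi_{\min}\le\pi_{\max}=\pi(x^*)\le1$. As in [4], put $L_\pi:=1/\pi_{\min}$ and let $L_\epsilon$ be a Lipschitz constant of $\Phi_\epsilon^{-1}$ on the range of $\pi$. Thus

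$$|f(x)-f(x')|\le L_\epsilon|\pi(x)-\pi(x')|.\tag{1}$$

The modelling assumption is that $\pi$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a measurable kernel $k$, with $\|\pi\|_k\le b$ and $k(x,x)\le1$.

### 2.2 Probabilistic least-squares classifiers

Fix $\lambda>0$ and $\delta\in(0,1)$. After $n$ evaluations, let $\mathbf K_n:=[k(x_i,x_j)]_{i,j\le n}$, $\mathbf k_n(x):=[k(x_i,x)]_{i\le n}$ and $\mathbf z_n:=[z_i]_{i\le n}$. Define

$$
\begin{aligned}
\hat\pi_n(x)&:=\mathbf k_n(x)^{\mathsf T}(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf z_n,\\
\sigma_n^2(x)&:=k(x,x)-\mathbf k_n(x)^{\mathsf T}(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf k_n(x),\\
\Lambda_n&:=\log\det(\mathbf I+\lambda^{-1}\mathbf K_n),\\
\beta_n&:=b+\sqrt{\lambda^{-1}\big(\Lambda_n+2\log(1/\delta)\big)}.
\end{aligned}
$$

For $n=0$, these read $\hat\pi_0=0$, $\sigma_0^2(x)=k(x,x)$ and $\Lambda_0=0$. BORE++ uses the clipped upper confidence bound

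$$u_n:=\min\{1,\max\{0,\hat\pi_n+\beta_n\sigma_n\}\}.$$

The maximum information gain $\xi_T$ is the supremum of $\Lambda_T/2$ over all sequences of $T$ queries, repetitions included.

## 3 Analysis of the least-squares classifier

We begin with a deterministic statement. Write

$$\nu_i:=z_i-\pi(x_i),\qquad d_i:=\hat\pi_{i-1}(x_i)-\pi(x_i),\qquad s_i:=\sigma_{i-1}^2(x_i),\qquad a_i:=\frac{\lambda}{\lambda+s_i}.$$

We will use the following inequality, which is checked by differentiation:

$$\tfrac12\log(1+s/\lambda)\ge\frac{s}{2\lambda+s},\qquad s\ge0.\tag{2}$$

**Lemma 1.** *For any points $x_1,\dots,x_n$ and real labels $z_1,\dots,z_n$:*

*(a) $\Lambda_n=\sum_{i\le n}\log(1/a_i)$. In particular, $\beta_n$ is non-decreasing in $n$.*

*(b) Every set $I\subset\{1,\dots,n\}$ of size $T$ satisfies $\sum_{i\in I}s_i\le(2\lambda+1)\xi_T$.*

*(c) For every $x\in\mathcal X$,*

$$|\pi(x)-\hat\pi_n(x)|^2\le\sigma_n^2(x)\Big(b^2+\frac1\lambda\sum_{i\le n}\big[\nu_i^2-a_i(\nu_i-d_i)^2\big]\Big).$$

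*Proof.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. In $\mathcal H\oplus\mathbb R^n$, consider

$$v(x):=(k(\cdot,x),0),\qquad v_i:=(k(\cdot,x_i),\sqrt\lambda\,e_i),\qquad\theta:=\Big(\pi,\ \lambda^{-1/2}\sum_{i\le n}\nu_ie_i\Big).$$

Then $\langle\theta,v(x)\rangle=\pi(x)$ and $\langle\theta,v_i\rangle=z_i$, and $v_1,\dots,v_i$ have Gram matrix $\mathbf K_i+\lambda\mathbf I$. Let $P_i$ be the orthogonal projection onto their span, with $P_0=0$. The normal equations give

$$\hat\pi_i(x)=\langle\theta,P_iv(x)\rangle,\qquad\sigma_i(x)=\|v(x)-P_iv(x)\|.$$

The vector $(0,e_i)$ is orthogonal to $v_1,\dots,v_{i-1}$ and to $v(x_i)$. Hence the $i$th Gram–Schmidt vector $v_i-P_{i-1}v_i$ has squared length $\lambda+s_i$. Its inner product with $\theta$ is $z_i-\hat\pi_{i-1}(x_i)=\nu_i-d_i$.

A Gram determinant is the product of these squared lengths, which proves (a).

If we orthogonalise only $(v_i)_{i\in I}$, each vector is projected off a smaller subspace, so its residual is at least as long. Therefore $\frac12\sum_{i\in I}\log(1+s_i/\lambda)\le\xi_T$. Since $s_i\le1$, (2) gives (b).

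Finally, $\pi(x)-\hat\pi_n(x)=\langle\theta-P_n\theta,\,v(x)-P_nv(x)\rangle$, and Pythagoras' theorem gives

$$\|\theta-P_n\theta\|^2=\|\pi\|_k^2+\sum_{i\le n}\frac{\nu_i^2}{\lambda}-\sum_{i\le n}\frac{(\nu_i-d_i)^2}{\lambda+s_i}.$$

The Cauchy–Schwarz inequality proves (c). ∎

Part (c) controls the error at every point through one scalar sum. Bounding that sum gives the confidence statement of [4, Theorem 1]. The theorems are proved in Appendix A.

**Theorem 1.** *Suppose each query is chosen before its label is observed. With probability at least $1-\delta$,*

$$|\pi(x)-\hat\pi_n(x)|\le\beta_n\sigma_n(x)\qquad\text{for all }n\ge0\text{ and }x\in\mathcal X.\tag{3}$$

Because $0\le\pi\le1$, (3) implies, in spite of the clipping, that

$$\pi\le u_n\le\pi+2\beta_n\sigma_n.\tag{4}$$

## 4 Regret bound for BORE++

Sequential BORE++ selects $x_t\in\operatorname{argmax}_x u_{t-1}(x)$. Its instant regret is $r_t:=f(x_t)-f(x^*)$, and its cumulative regret is $R_T:=\sum_{t\le T}r_t$.

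**Theorem 2.** *With probability at least $1-\delta$, for all $t,T\ge1$,*

$$r_t\le2L_\epsilon\beta_{t-1}\sigma_{t-1}(x_t),\qquad R_T\le2L_\epsilon\beta_T\sqrt{(2\lambda+1)T\xi_T}.$$

*In particular, $R_T\le4L_\epsilon\beta_T\sqrt{(T+2)\xi_T}$ whenever $\lambda\le3/2+4/T$.*

This is [4, Theorem 3], with the instant bound indexed as in the proof given there. For any fixed $\lambda$ and $\delta$, the inequality $\Lambda_T\le2\xi_T$ gives the rate $\mathcal O(\sqrt T(b\sqrt{\xi_T}+\xi_T))$.

## 5 Batch BORE++

Let $p$ be the uniform distribution on $\mathcal X$, or any other probability measure on it. The target distribution is $\mathrm d\ell\propto\pi\,\mathrm dp$. In round $t$, the batch algorithm draws $M$ conditionally independent points from

$$\mathrm dq_t\propto u_{M(t-1)}\,\mathrm dp$$

and then observes their labels. Subscripts on $u$, $\beta$ and $\sigma$ still count evaluations, so our $\beta_{MT}$ is the $\beta_T(\delta)$ of [4, Theorem 4]. If the normalising constant vanishes, which (4) rules out, set $q_t:=p$.

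Sampling is exact, as in the analysis of [4], where the variational distribution $q_t$ coincides with the surrogate target $\hat p_t$. The distributional regrets are

$$\bar r_t:=\mathbb E_{q_t}[f]-\mathbb E_\ell[f],\qquad\bar R_T:=\sum_{t\le T}\bar r_t.$$

### 5.1 Batches as rejection-sampling proposals

Suppose $u\ge\pi$. If we draw $x$ with density proportional to $u$ and reject it with probability $1-\pi(x)/u(x)$, an accepted point has law $\ell$. Only the rejected mass can therefore contribute to the regret. Put

$$\rho:=\pi_{\min}(\pi_{\max}-\pi_{\min}).$$

**Lemma 2.** *Let $u\ge\pi$ be bounded and measurable, let $\mathrm dq\propto u\,\mathrm dp$, and set $g:=1-\pi/u$. Then*

$$|\mathbb E_q[f]-\mathbb E_\ell[f]|\le L_\epsilon L_\pi\,\rho\,\mathbb E_q[g]\qquad\text{and}\qquad\rho g\le u-\pi.$$

*Proof.* The measure $(1-g)\,\mathrm dq$ is a multiple of $\mathrm d\ell$, so it integrates $f-\mathbb E_\ell[f]$ to zero. Hence

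$$\mathbb E_q[f]-\mathbb E_\ell[f]=\mathbb E_q\big[g\,(f-\mathbb E_\ell[f])\big].$$

By (1), $|f-\mathbb E_\ell[f]|\le L_\epsilon(\pi_{\max}-\pi_{\min})=L_\epsilon L_\pi\rho$, which proves the first claim. The second holds because $\rho\le\pi_{\min}\le u$. ∎

### 5.2 Regret bound for batch BORE++

**Theorem 3 (main theorem).** *Let $M\ge1$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $t,T\ge1$,*

$$|\bar r_t|\le2L_\epsilon L_\pi\,\beta_{M(t-1)}\,\mathbb E_{q_t}[\sigma_{M(t-1)}],\tag{5}$$

$$\sum_{t\le T}|\bar r_t|\le L_\epsilon L_\pi\,\beta_{MT}\sqrt{5(2\lambda+1)T\xi_T}.\tag{6}$$

*In particular, whenever $\lambda\le1+2/T$,*

$$\bar R_T\le4L_\epsilon L_\pi\,\beta_{MT}\sqrt{(T+2)\xi_T}.\tag{7}$$

Inequalities (5) and (7) give the two bounds of [4, Theorem 4]. For any fixed $\lambda$ and $\delta$, (6) and $\Lambda_{MT}\le2\xi_{MT}$ give the rate stated there:

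$$\bar R_T\in\mathcal O\Big(\sqrt T\big(b\sqrt{\xi_T}+\sqrt{\xi_T\xi_{MT}}\big)\Big).$$

No condition on $\lambda$ is printed in [4]. However, its constant comes from [2, Lemma 4], which is proved with $\lambda=1+2/T$. Appendix C shows that (7) is false for large $\lambda$, and that the factor of order $\sqrt\lambda$ in (6) is then necessary.

Our proof also closes two gaps in the written argument of [4]:

- That argument bounds $\bar r_t$ by a multiple of the square root of a KL divergence, and the divergence by $2L_\pi\beta\,\mathbb E_{q_t}[\sigma]$. These estimates do not combine to give the linear bound (5). Lemma 2 gives it directly.
- The sum $\sum_t\mathbb E_{q_t}[\sigma_{M(t-1)}]$ is random, and the argument controls only its mean. We control the sum of squared rejection probabilities with high probability, within the same $\delta$.

## 6 Related work

Confidence bounds such as (3) are usually proved by mixing exponential supermartingales against a Gaussian measure [2, 5, 6, 7]. The shortest earlier proof we know is that of Maran and Szepesvári [8, Lemma C.2], which uses a rank-one operator update and a scalar mixture at each step. Reductions to a scalar martingale go back to Dani, Hayes and Kakade [9], and Jun and Kim [10] use an exponential martingale of the same form as ours. We claim no new confidence radius. The bounds of Flynn and Reeb [7] are sharper.

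Lemma 1 brings together two known ideas. One is to treat noise as extra coordinates, which turns ridge regression into interpolation and yields deterministic error bounds [11, Section 6.4; 12]. The other is the ridge regression identity of Zhdanov and Kalnishkan [13], which appears here as Pythagoras' theorem. The use of $1-a_i\le\log(1/a_i)$ for bounded labels also appears in [13].

Rejection sampling is due to von Neumann [14], and envelopes built from confidence bounds are studied in [15, 16]. Kirschner and Krause [17, Lemma 3] compare conditional means with realised values to analyse randomised policies. Keeping one point from each batch is an idea we take from [4], whose analysis follows [18]. Lemma A.1 is Ville's stopping argument [19] applied to a product, and Theorem 2 uses the usual optimism argument [1].

Our contribution is the short route that these ideas give to Theorem 3, of which we know no other complete proof. The table summarises what is replaced.

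| Step | Earlier argument | This paper |
|---|---|---|
| Confidence bound | Self-normalised inequality by mixtures | Pythagoras and Hoeffding's lemma |
| Sum of variances | Three GP lemmas in [4] | The same Gram–Schmidt computation |
| Regret of one batch | Total variation, Pinsker, KL and the mean value theorem | One identity (Lemma 2) |
| Randomness of the batches | Only in expectation in [4]; a further mixture inequality in [17] | The martingale lemma already used for the labels |

## 7 Conclusion

The sequential and batch guarantees for BORE++ follow from one orthogonalisation, one rejection-sampling identity and one scalar martingale lemma. The batch proof uses only the conditional law of the first point in each batch. The remaining points may therefore be chosen by any rule based on the past and on that point. As in [4], thresholds that vary over time and the error of an approximate sampler lie outside the analysis.

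# Appendix

Appendix A proves the three theorems. Appendices B and C concern the scope of the statements and are not used in those proofs.

## A Proofs

### A.1 Auxiliary result

Hoeffding's lemma [20] states that a random variable $Y\in[0,1]$ satisfies $\mathbb E\,e^{c(Y-\mathbb EY)}\le e^{c^2/8}$ for every real $c$. We apply it conditionally.

**Lemma A.1.** *Let $Y_j\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, let $h_j$ be real and $\mathcal F_{j-1}$-measurable, and put $\eta_j:=Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]$. Partition the indices into fixed classes $J_1,\dots,J_m$, with levels $\alpha_1,\dots,\alpha_m\in(0,1)$. With probability at least $\prod_c(1-\alpha_c)$,*

$$S_{c,n}:=\sum_{j\in J_c,\ j\le n}(2h_j\eta_j-h_j^2)\le\tfrac12\log(1/\alpha_c)\qquad\text{for all }c\text{ and }n.$$

*Proof.* Hoeffding's lemma gives $\mathbb E[e^{4h_j\eta_j-2h_j^2}\mid\mathcal F_{j-1}]\le1$, so each $e^{2S_{c,n}}$ is a supermartingale. Let

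$$W_n:=\prod_c\max\{0,\,1-\alpha_ce^{2S_{c,n}}\}\in[0,1].$$

At each step at most one factor changes, and that factor is a convex non-increasing function of a supermartingale. Thus $W$ is a submartingale. If $N$ is its first zero, then

$$\mathbb P(N>n)\ge\mathbb E[W_{\min\{n,N\}}]\ge W_0=\prod_c(1-\alpha_c).$$

Let $n\to\infty$. On $\{N=\infty\}$, all the claimed inequalities hold. ∎

### A.2 Proof of Theorem 1

Put $h_i:=a_id_i$, which is known before $z_i$ is observed. Since $\nu_i^2\le1$ and $0<a_i\le1$,

$$\nu_i^2-a_i(\nu_i-d_i)^2=(1-a_i)\nu_i^2+2h_i\nu_i-a_id_i^2\le\log(1/a_i)+2h_i\nu_i-h_i^2.$$

Suppose that

$$\sum_{i\le n}(2h_i\nu_i-h_i^2)\le2\log(1/\delta)\qquad\text{for all }n.\tag{8}$$

Then Lemma 1(a) and (c) give

$$|\pi(x)-\hat\pi_n(x)|^2\le\sigma_n^2(x)\Big(b^2+\frac{\Lambda_n+2\log(1/\delta)}{\lambda}\Big)\le\beta_n^2\sigma_n^2(x),$$

which is (3). By Lemma A.1 with $Y_i=z_i$ and a single class of level $\delta^4$, the event (8) has probability at least $1-\delta^4\ge1-\delta$. ∎

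### A.3 Proof of Theorem 2

On the event of Theorem 1, (4) and the choice of $x_t$ give

$$\pi(x^*)\le u_{t-1}(x^*)\le u_{t-1}(x_t)\le\pi(x_t)+2\beta_{t-1}\sigma_{t-1}(x_t).$$

The instant bound follows from (1). By Cauchy–Schwarz and Lemma 1(a) and (b),

$$R_T\le2L_\epsilon\beta_T\Big(T\sum_{t\le T}s_t\Big)^{1/2}\le2L_\epsilon\beta_T\sqrt{(2\lambda+1)T\xi_T}.$$

Finally, $\lambda\le3/2+4/T$ is equivalent to $(2\lambda+1)T\le4(T+2)$. ∎

### A.4 Proof of Theorem 3

Let $i_t:=M(t-1)+1$ index the first point of batch $t$. Define

$$g_t:=1-\frac{\pi}{\max\{\pi,u_{M(t-1)}\}},\qquad w_t:=g_t(x_{i_t}),\qquad\bar w_t:=\mathbb E_{q_t}[g_t].$$

All three take values in $[0,1]$, and $\bar w_t$ is the conditional mean of $w_t$ given the earlier rounds.

**The event.** Reveal each round in $M+1$ steps: first all its locations, then its labels one at a time. Apply Lemma A.1 with two classes:

- At a label step, take $Y=z_i$ and $h=a_id_i$, with level $\delta^4$.
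- At a location step, take $Y=w_t$ and $h=-\bar w_t/8$, with level $\delta/2$.

The resulting event has probability at least

$$(1-\delta^4)(1-\delta/2)\ge(1-\delta)(1+\delta)(1-\delta/2)\ge1-\delta.$$

We work on this event from now on. The label steps give (8), and hence (4). At a location step,

$$8(2h\eta-h^2)=2\bar w_t(\bar w_t-w_t)-\tfrac18\bar w_t^2\ge\tfrac78\bar w_t^2-w_t^2.$$

We sum over $t$ and also use the trivial bound $\sum_{t\le T}\bar w_t^2\le T$. For every $T$, this gives

$$\tfrac78\sum_{t\le T}\bar w_t^2\le\sum_{t\le T}w_t^2+A,\qquad A:=\min\{T,\,4\log(2/\delta)\}.\tag{9}$$

**Instant regret.** Lemma 2 and (4) give

$$|\bar r_t|\le L_\epsilon L_\pi\,\rho\bar w_t,\qquad\rho g_t\le2\beta_{M(t-1)}\sigma_{M(t-1)}.\tag{10}$$

Integrating the second inequality against $q_t$ proves (5).

**Cumulative regret.** Write $\beta:=\beta_{MT}$ and $Q:=(2\lambda+1)\beta^2\xi_T$. We bound the two terms on the right of (9). By (10) and Lemma 1(a) and (b), with $I=\{i_1,\dots,i_T\}$,

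$$\rho^2\sum_{t\le T}w_t^2\le4\beta^2\sum_{t\le T}s_{i_t}\le4Q.\tag{11}$$

For the second term, put $\kappa:=k(x^*,x^*)\le1$. The reproducing property gives $0<\pi_{\max}^2\le b^2\kappa$. Since $\rho\le\pi_{\max}^2/4\le\pi_{\max}/4$, we have $16\rho^2\le\min\{1,b^2\kappa\}$. Querying $x^*$ exactly $T$ times and using (2) shows that

$$\xi_T\ge\tfrac12\log(1+T\kappa/\lambda)\ge\frac{T\kappa}{2\lambda+T\kappa}.$$

Hence

$$\frac A{\xi_T}\le A+\frac{2\lambda A}{T\kappa}\le4\log(2/\delta)+\frac{2\lambda}{\kappa}.$$

Using $4\log2<3$ and $\beta^2\ge b^2+2\lambda^{-1}\log(1/\delta)$, we obtain

$$16\rho^2A\le\big(4\log(1/\delta)+3b^2+2\lambda b^2\big)\xi_T\le3Q.\tag{12}$$

Substituting (11) and (12) into (9) gives

$$\rho^2\sum_{t\le T}\bar w_t^2\le\tfrac87\big(4+\tfrac3{16}\big)Q\le5Q.$$

By (10) and Cauchy–Schwarz, $\sum_{t\le T}|\bar r_t|\le L_\epsilon L_\pi\sqrt{5TQ}$, which is (6). If $\lambda\le1+2/T$, then $5(2\lambda+1)T\le15T+20\le16(T+2)$, which gives (7). ∎

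## B Confidence bounds with real-valued labels

BORE++ produces only binary labels, but [4, Theorem 1] is phrased for any noise with $\mathbb E[e^{c\nu_i}\mid\mathcal F_{i-1}]\le e^{c^2/2}$ for all real $c$, where $x_i$ is $\mathcal F_{i-1}$-measurable. Lemma 1 covers this case at the cost of one scalar Gaussian integral, as in [8].

Integrating over an auxiliary variable $H\sim\mathcal N(d_i,s_i/\lambda)$ gives

$$\sqrt{a_i}\,\exp\Big(\tfrac12\big[\nu_i^2-a_i(\nu_i-d_i)^2\big]\Big)=\mathbb E_H\big[e^{H\nu_i-H^2/2}\big].$$

By Tonelli's theorem, the conditional mean of this expression is at most one. Its running product $U_n$ is therefore a non-negative supermartingale with $U_0=1$. The stopping argument of Lemma A.1, applied to $\max\{0,1-\delta U_n\}$, shows that $U_n<1/\delta$ for all $n$ with probability at least $1-\delta$.

On that event, the sum in Lemma 1(c) is at most $\Lambda_n+2\log(1/\delta)$, and (3) follows. Theorem 2 and inequality (5), which use only (3), extend with it.

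## C Dependence on the regularisation factor

Take $\mathcal X=\{0,1\}$, uniform $p$, the kernel $k(x,x')=\mathbb I[x=x']$ and standard Gaussian noise. Set $\pi(0)=3/4$, $\pi(1)=1/4$ and $f:=\tau-\Phi_\epsilon^{-1}(\pi)$. Since $\|\pi\|_k^2=5/8$, the assumptions hold with $b=1$.

Here $\beta_0\ge1$ and $\sigma_0\equiv1$, so $u_0\equiv1$ and $q_1$ is uniform, whereas $\ell=(3/4,1/4)$. For every $\lambda$,

$$\bar R_1=\tfrac14\big(f(1)-f(0)\big)>0.$$

Fix $M$ and $\delta$, and let $\lambda\to\infty$. Then $\beta_M\to1$ uniformly over the outcomes, while $\xi_1=\frac12\log(1+1/\lambda)\sim1/(2\lambda)$. At $T=1$, the right side of (7) is therefore of order $\lambda^{-1/2}$, and (7) fails with probability one for large $\lambda$. Any bound of this form that holds for all $\lambda$ needs a factor of order $\sqrt\lambda$, as in (6).

The same example applies to the sequential bound when the initial tie is broken in favour of $x_1=1$.
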